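# Efficient GMM in One Pass and Linear Memory, up to the Sharp Dimension Threshold $n/\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized method of moments (GMM) reaches the semiparametric efficiency bound by weighting $q$ moment conditions with an estimated inverse covariance matrix. Existing efficient streaming versions therefore store $q\times q$ matrices, and the classical two-step estimator can lose its efficiency once $q$ exceeds $\sqrt n$. We show that neither limitation is necessary. We consider linear instrumental variable models with $p\le q$ parameters, heteroskedasticity of unknown form, and no sparsity. One pass of averaged stochastic gradient descent-ascent, with $O(q)$ memory and $O(q)$ work per sample, estimates every linear functional efficiently and gives valid confidence intervals as soon as $q\log n/n\to0$. This range is optimal, logarithm included: if $q\ge Cn/\log n$, no estimator is uniformly $\sqrt n$-consistent over the same class, whatever its memory. Given a pilot estimate, the linear-memory guarantee extends to nonlinear models of fixed dimension.

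## 1 INTRODUCTION

A central aim of stochastic approximation is to match the accuracy of the best batch estimator while reading each sample once and storing a few vectors. For least squares, iterate averaging matches the batch solution asymptotically (Polyak and Juditsky, 1992). Many problems in causal inference and policy evaluation, however, are specified by more moment conditions than parameters. The benchmark is then optimally weighted GMM (Hansen, 1982), whose variance is the semiparametric efficiency bound (Chamberlain, 1987). The streaming methods known to reach this bound maintain a $q\times q$ weight matrix, and their guarantees treat the dimension as fixed (Chen et al., 2025a,b; Nguyen, 2026).

Large dimension is also a statistical obstacle. Two-step GMM can have a bias of order $q/n$ (Newey and Smith, 2004), which exceeds its standard error when $q\gg\sqrt n$. The same quadratic barrier appears in exactly identified models with many parameters, where the jackknife moves it to dimension $n^{2/3}$ (Lin et al., 2024). Two questions arise. Can the efficiency bound be attained with linear memory? And how large can the dimension be before no estimator attains it?

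There are three difficulties. **1)** The optimal weight depends on the unknown parameter, and we can neither store nor invert it. **2)** Euclidean error bounds lose a factor of $q$ when applied to a single coefficient, which brings back the quadratic barrier. **3)** Common designs, such as dummy variables and splines, have kurtosis of order $q$. For them, a pilot estimate with small Euclidean error need not give an accurate weight matrix.

We answer both questions. Theorem 1 gives a one-pass, linear-memory estimator that is efficient whenever $q=o(n/\log n)$, with a finite-sample bound and with tuning that depends only on $n$ and $q$. Proposition 3 gives confidence intervals at the same cost. Theorem 2 shows that $\sqrt n$-consistency is impossible beyond a constant multiple of $n/\log n$. Thus unlimited memory and computation cannot change the order of the threshold.

## 2 PRELIMINARIES

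We observe $n\ge3$ i.i.d. copies of $(x,z,y)$, with regressors $x\in\mathbb R^p$, instruments $z\in\mathbb R^q$, a scalar response $y$, and $p\le q$. The parameter $\theta^*$ satisfies

$$
\mathbb E[z\varepsilon]=0,\qquad \varepsilon:=y-x^\top\theta^*. \tag{1}
$$

We do not assume that $\mathbb E[\varepsilon\mid z]=0$ or that the first stage is linear. In particular, $z=x$ gives possibly misspecified least squares. Define

$$
G:=\mathbb E[zx^\top],\qquad \Omega:=\mathbb E[\varepsilon^2zz^\top],\qquad V:=(G^\top\Omega^{-1}G)^{-1}.
$$

Norms are Euclidean or operator norms, and $\preceq$ is the positive semidefinite order. Memory is counted in real numbers.

### 2.1 THE EFFICIENCY BOUND

Fix a unit vector $u\in\mathbb R^p$. For a positive definite matrix $M$, let

$$
h_M:=M^{-1}G(G^\top M^{-1}G)^{-1}u. \tag{2}
$$

In fixed dimension, the GMM estimate of $u^\top\theta^*$ with weight $M^{-1}$ has influence function $(h_M^\top z)\varepsilon$. The variance is smallest at $M=\Omega$, which gives the efficient influence function and the efficiency bound

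$$
\psi:=(h_\Omega^\top z)\varepsilon,\qquad \sigma_u^2:=\mathbb E[\psi^2]=u^\top Vu.
$$

Let $\bar\psi_n$ be the sample mean of $\psi$. Whether or not the dimension grows, we call an estimate of $u^\top\theta^*$ *efficient* if its error is $\bar\psi_n+o_P(n^{-1/2})$.

### 2.2 RELATED WORK

Chen et al. (2025a) obtain efficient streaming GMM for linear models by updating the weight matrix recursively. Chen et al. (2025b) and Nguyen (2026) treat nonlinear models, reaching efficiency through a second-order refinement and through Gauss–Newton preconditioning, respectively. The one-sample method of Chen et al. (2024) avoids matrix inversion, but it stores a $q\times p$ first-stage matrix and is not shown to be efficient.

For batch estimators with fixed $p$, classical efficiency results require $q^2/n\to0$ or stronger conditions (Koenker and Machado, 1999; Donald et al., 2003; Newey and Windmeijer, 2009). Sample splitting and jackknifed instruments remove the many-instrument bias when $p$ is fixed (Angrist and Krueger, 1995; Chao et al., 2012). They still invert a $p\times p$ sample matrix, which creates its own bias when $p$ grows.

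For growing $p$, bias corrections reach dimension about $n^{2/3}$ in misspecified least squares (Chang et al., 2023) and in exactly identified, possibly nonlinear, models (Lin et al., 2024). Two works come close to linear dimension. L. Liu et al. (2017) use U-statistics of growing order for bilinear forms in an inverse Gram matrix of dimension $n/\mathrm{polylog}(n)$. Agrawalla et al. (2025) prove a central limit theorem for the last iterate of least-squares SGD when $n\gtrsim p^{1+\delta}$. Neither treats efficient weighting of overidentified moments.

Our proofs use several existing techniques:

- Stochastic descent-ascent on the dual form of a weighted squared moment is used by B. Liu et al. (2015) for temporal difference learning, with the weights corresponding to $M=I$ and $M=\mathbb E[zz^\top]$. Batch dual forms of efficient GMM appear in Newey and Smith (2004) and Bennett and Kallus (2023).
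- Averaged linear stochastic approximation is analyzed by Polyak and Juditsky (1992) and Mou et al. (2020). Batch-means variance estimates for SGD appear in Chen et al. (2020).
- Semidefinite bounds on the iterate covariance are known for least squares (Bach and Moulines, 2013; Jain et al., 2017). We combine them with a cross-term Lyapunov matrix of the kind used by Qu and Li (2019).
- The lower bound uses Poisson moment matching (Jiao et al., 2015; Wu and Yang, 2016). The closest application is to treatment effects with discrete covariates of unrestricted distribution (Zeng et al., 2024). Here all cell probabilities must stay within a constant factor of uniform.

To our knowledge, neither linear-memory efficiency nor the sharp threshold was previously established.

## 3 SADDLE-POINT FORMULATION OF GMM

For any positive definite $M$, the population GMM objective is

$$
\tfrac12\big\|M^{-1/2}\,\mathbb E[z(y-x^\top\theta)]\big\|^2
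=\max_{\lambda\in\mathbb R^q}\Big\{\lambda^\top\mathbb E[z(y-x^\top\theta)]-\tfrac12\lambda^\top M\lambda\Big\}.
$$

The right side involves $M$ but not its inverse. As in B. Liu et al. (2015), an unbiased estimate $M_t$ of $M$ gives the descent-ascent updates

$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\eta\,x_t(z_t^\top\lambda_t),\\
\lambda_{t+1}&=\lambda_t+\eta\big(z_t(y_t-x_t^\top\theta_t)-M_t\lambda_t\big).
\end{aligned} \tag{3}
$$

In terms of the error $\omega_t:=(\theta_t-\theta^*,\lambda_t)$, these read

$$
\omega_{t+1}=(I-\eta H_t)\omega_t+\eta\xi_t, \tag{4}
$$

where

$$
H_t=\begin{pmatrix}0&-x_tz_t^\top\\ z_tx_t^\top&M_t\end{pmatrix},\qquad
\xi_t=\begin{pmatrix}0\\ z_t\varepsilon_t\end{pmatrix}.
$$

By (1), the saddle point is $(\theta^*,0)$ for every $M$. Also, each sample is independent of the iterate that it updates, so $\mathbb E[\omega_t]$ follows the noiseless recursion exactly. This is why no bias of order $q/n$ appears.

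## 4 FINITE-SAMPLE ANALYSIS

We first give the algorithm and the assumptions, and then prove the efficiency bound.

### 4.1 THE ONE-PASS ALGORITHM

Set

$$
\rho:=\Big(\frac{q\log n}{n}\Big)^{1/14},\qquad \eta:=\frac{\rho^7}{q},\qquad m:=\lceil\rho^2n\rceil,\qquad B:=\lfloor n/m\rfloor-2. \tag{5}
$$

**Algorithm 1 (One-pass efficient GMM).**

1. Starting from $(\theta,\lambda)=(0,0)$, run (3) on $m$ samples with $M_t=I$. Call the last primal iterate $\tilde\theta$.
2. Restart from $(0,0)$ at time $t=0$. Run (3) on the next $(B+1)m$ samples with
$$M_t=\rho I+\min\{(y_t-x_t^\top\tilde\theta)^2,\,1/\rho\}\,z_tz_t^\top .$$
3. For $b=1,\dots,B$, let $\bar\theta_b$ be the mean of $\theta_t$ over $J_b=\{bm,\dots,(b+1)m-1\}$. Output
$$\hat\theta=\frac1B\sum_{b=1}^B\bar\theta_b,\qquad \hat\sigma_u^2=\frac mB\sum_{b=1}^B\big(u^\top(\bar\theta_b-\hat\theta)\big)^2.$$

The matrix $M_t$ is never formed, since $M_t\lambda_t$ needs only inner products. Running sums give $\hat\theta$, and they give $\hat\sigma_u$ for a prescribed $u$ or for all $p$ coordinates together. Memory and work per sample are both $O(q)$.

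### 4.2 ASSUMPTIONS

Fix $K\ge1$. Let $\mathcal P_q(K)$ be the set of laws, with any $p\le q$, that satisfy (1) and the following two assumptions.

**Assumption 1 (Identification).** $G^\top G\succeq I/K$, $\ \Omega\succeq I/K$, and $\|\theta^*\|^2\le Kq$.

**Assumption 2 (Moments).** With $S:=1+(\|x\|^2+\|z\|^2)/q$,

$$
\mathbb E[S(1+\varepsilon^4)zz^\top]\preceq KI,\qquad \mathbb E[Sxx^\top]\preceq KI.
$$

Assumption 2 holds for sub-Gaussian $(x,z,\varepsilon)$. It also holds when $\|x\|$ and $\|z\|$ are $O(\sqrt q)$ and $\mathbb E[xx^\top]$, $\mathbb E[zz^\top]$ and $\mathbb E[\varepsilon^4\mid z]$ are bounded. The latter case covers the usual normalized dummy and spline designs.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $K$. For symmetric matrices, the same symbol refers to $\preceq$. The assumptions imply $\|G\|\le K$, $\Omega\preceq KI$, $I\lesssim V\lesssim I$, $\|h_\Omega\|\lesssim1$, and

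$$
\mathbb E[(\|x\|^2+\|z\|^2)zz^\top]\preceq KqI,\qquad \mathbb E[\|z\|^2xx^\top]\preceq KqI. \tag{6}
$$

### 4.3 FINITE-SAMPLE EFFICIENCY BOUNDS

One analysis covers both runs of the algorithm.

**Definition 1.** Let $0<r\le1$. A recursion of the form (4) is *$r$-regular* if $\omega_0$ is deterministic, the pairs $(H_t,\xi_t)$ are i.i.d., and

$$
\mathbb E[\xi_t]=0,\qquad \mathbb E[\xi_t\xi_t^\top]\lesssim I,\qquad \mathbb E[H_tH_t^\top]\lesssim \frac q{r^2}I,\qquad
H:=\mathbb E[H_t]=\begin{pmatrix}0&-G^\top\\G&M\end{pmatrix},
$$

where $I\lesssim G^\top G\lesssim I$ and $rI\preceq M\lesssim I/r$.

The constants in the next two propositions depend only on those in Definition 1.

**Proposition 1.** *There is $c>0$ such that every $r$-regular recursion with $\eta q\le cr^3$ satisfies*

$$
\mathbb E[\omega_t\omega_t^\top]\lesssim\big(e^{-cr\eta t}\|\omega_0\|^2+\eta/r\big)I.
$$

*Proof.* See Appendix A. ∎

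For constant $r$, the iterate may have squared length of order $\eta q$, but its second moment in any fixed direction is only $O(\eta)$. This factor of $q$ is what removes the quadratic barrier.

**Proposition 2.** *Consider an $r$-regular recursion with $\mathbb E[\omega_t\omega_t^\top]\lesssim(\eta/r)I$ for all $t\ge t_0$. Let $J$ consist of $N$ consecutive times, all at least $t_0$, and let $\ell:=H^{-\top}(u,0)$. Then the second block of $\ell$ is $h_M$, and*

$$
N\,\mathbb E\Big[\Big(\frac1N\sum_{t\in J}(u,0)^\top\omega_t-\frac1N\sum_{t\in J}\ell^\top\xi_t\Big)^2\Big]\lesssim\frac{\eta q}{r^5}+\frac1{r^3\eta N}.
$$

*Proof.* See Appendix B. ∎

The next lemma controls the estimated weight in the direction that matters. It does not require the weight to be close to $\Omega$ in operator norm.

**Lemma 1.** *Let $\tilde M:=\mathbb E[M_t\mid\tilde\theta]$, with $M_t$ as in Step 2. If $\rho\le1/(2K^2)$ and $\mathbb E[(\tilde\theta-\theta^*)(\tilde\theta-\theta^*)^\top]\lesssim\eta I$, then*

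$$
\mathbb E\|h_{\tilde M}-h_\Omega\|^2\lesssim\rho^2+\eta q/\rho^3.
$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *There are $c_K,C_K>0$ such that the following holds whenever $q\log n\le c_Kn$. For every law in $\mathcal P_q(K)$ and every unit vector $u$, Algorithm 1 satisfies*

$$
n\,\mathbb E\Big[\big(u^\top(\hat\theta-\theta^*)-\bar\psi_n\big)^2\Big]\le C_K\Big(\frac{q\log n}n\Big)^{1/7}. \tag{7}
$$

*Consequently,*

$$
(1-C_K\rho)V\preceq n\,\mathbb E\big[(\hat\theta-\theta^*)(\hat\theta-\theta^*)^\top\big]\preceq(1+C_K\rho)V. \tag{8}
$$

*Proof.* By the choice of $c_K$, we may take $\rho$ smaller than any constant depending on $K$. From (5),

$$
\eta q=\rho^7,\quad \eta m\ge\rho^{-5}\log n,\quad \eta\ge\frac1n,\quad q\le m\le2\rho^2n,\quad n-Bm<3m. \tag{9}
$$

We first check regularity. For $a\in\mathbb R^p$ and $v\in\mathbb R^q$,

$$
\|H_t^\top(a,v)\|^2\le\|x_t\|^2(z_t^\top v)^2+2\|z_t\|^2(x_t^\top a)^2+2\|M_tv\|^2.
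$$

Together with (6) and $\Omega\preceq KI$, this shows that Step 1 is $1$-regular. In Step 2,

$$
\|M_tv\|^2\le2\rho^2\|v\|^2+2\rho^{-2}\|z_t\|^2(z_t^\top v)^2,\qquad \rho I\preceq\tilde M\preceq(\rho+K/\rho)I.
$$

So, conditionally on $\tilde\theta$, Step 2 is $\rho$-regular with constants that do not depend on $\tilde\theta$.

By (9), Proposition 1 applies to both runs. For $t\ge m$, its transient term is at most

$$
Kq\exp(-c\rho^{-4}\log n)\le Kq/n^2\le K\eta.
$$

Hence $\tilde\theta$ satisfies the hypothesis of Lemma 1, and Step 2 conditionally satisfies that of Proposition 2 with $t_0=m$.

Let $J$ be a union of consecutive blocks among $J_1,\dots,J_B$, and let $N=|J|\ge m$. Write $\bar\theta_J$ and $\bar\psi_J$ for means over $J$. In Proposition 2 we have $\ell^\top\xi_t=(h_{\tilde M}^\top z_t)\varepsilon_t$. Given $\tilde\theta$, the differences $\ell^\top\xi_t-\psi_t$ are i.i.d. and centered, with variance at most $K\|h_{\tilde M}-h_\Omega\|^2$. Proposition 2, Lemma 1 and (9) therefore give

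$$
N\,\mathbb E\Big[\big(u^\top(\bar\theta_J-\theta^*)-\bar\psi_J\big)^2\Big]\lesssim\frac{\eta q}{\rho^5}+\frac1{\rho^3\eta m}+\rho^2+\frac{\eta q}{\rho^3}\lesssim\rho^2. \tag{10}
$$

Now take all $B$ blocks, so that $\bar\theta_J=\hat\theta$. Since

$$
\mathbb E[(\bar\psi_J-\bar\psi_n)^2]=\sigma_u^2(1/N-1/n)\lesssim\rho^2/n,
$$

we obtain (7). By the triangle inequality, the $L^2$ norm of $\sqrt n\,u^\top(\hat\theta-\theta^*)$ is $\sigma_u+O(\rho)$. This holds for every unit $u$, and $1\lesssim\sigma_u\lesssim1$, so (8) follows. ∎

The same expansion gives confidence intervals of asymptotically efficient length. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.** *Under the conditions of Theorem 1, $\mathbb E[(\hat\sigma_u-\sigma_u)^2]\lesssim\rho^2$ and*

$$
\sup_{s\in\mathbb R}\Big|\mathbb P\big(\sqrt n\,u^\top(\hat\theta-\theta^*)\le s\hat\sigma_u\big)-\Phi(s)\Big|\lesssim\rho^{2/3}.
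$$

*Proof.* See Appendix D. ∎

## 5 LOWER BOUND

The logarithm in Theorem 1 entered as the time needed to forget the initial point. We now show that every estimator needs it.

**Theorem 2.** *Let $0<\gamma<1/2$ and $c_\gamma:=\gamma e^{-1-8/\gamma}$. Suppose that $q$ is sufficiently large in terms of $\gamma$ and that $n\le c_\gamma q\log q$. Let $u=q^{-1/2}(1,\dots,1)$. For every possibly randomized estimator $T$, there is a law in $\mathcal P_q(12)$ with $x=z$, $y\in\{0,1\}$ and $\mathbb E[\varepsilon\mid x]=0$ under which*

$$
\mathbb P\big(|T-u^\top\theta^*|\ge q^{-\gamma}/6\big)\ge1/3.
$$

*Proof.* See Appendix E. ∎

The class is invariant under rotations, so the same bound holds for a single coordinate of $\theta^*$.

**Corollary 1.** *Fix $K\ge12$ and let $q=q_n\le n$. Consider estimating unit linear functionals, uniformly over $\mathcal P_q(K)$.*

1. *If $q\log n/n\to0$, Algorithm 1 is efficient.*
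2. *There is an absolute constant $C$ such that no estimator is $\sqrt n$-consistent if $q\ge Cn/\log n$.*
3. *If $q\log n/n\to\infty$, no estimator converges at rate $n^{-\alpha}$ for any $\alpha>0$.*

*Proof.* Part 1 follows from (7). In the other parts, $\log q\ge\frac12\log n$ for large $n$, and $q^{-\gamma}\ge n^{-\gamma}$. For part 2, apply Theorem 2 with $\gamma=1/4$ and $C=2/c_{1/4}$. For part 3, apply it with any $\gamma<\min\{\alpha,1/2\}$. ∎

**Remark:** In the hard instances, the efficient standard error $\sigma_u/\sqrt n$ is of order $n^{-1/2}$ and the response is bounded. The failure also has constant probability. Theorem 2 therefore rules out short confidence intervals as well as small mean squared error.

## 6 FURTHER ANALYSIS

### 6.1 NONLINEAR MOMENT MODELS

Fix $p$, $q$ and a model $\mathbb E[g(w,\theta^*)]=0$ with i.i.d. data $w_t$. Assume that on a ball around $\theta^*$, the Jacobian $\nabla g(w,\cdot)$ exists and is $L(w)$-Lipschitz. Assume also that $L(w)$, $g(w,\theta^*)$ and $\nabla g(w,\theta^*)$ have finite fourth moments. Let $G=-\mathbb E[\nabla g(w,\theta^*)]$ have full column rank, and let $\Omega=\mathbb E[g(w,\theta^*)g(w,\theta^*)^\top]$ be positive definite.

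Given a pilot $\tilde\theta$, put $g_t=g(w_t,\tilde\theta)$ and $A_t=-\nabla g(w_t,\tilde\theta)$. Starting from $(\tilde\theta,0)$, run

$$
\theta_{t+1}=\theta_t+\eta A_t^\top\lambda_t,\qquad
\lambda_{t+1}=\lambda_t+\eta\big(g_t-A_t(\theta_t-\tilde\theta)-g_tg_t^\top\lambda_t\big). \tag{11}
$$

Each step uses one evaluation of $g$, two products of a Jacobian with a vector, and $O(q)$ further work and memory.

**Proposition 4.** *Suppose that $\tilde\theta$ uses the first $o(n)$ samples and that $\tilde\theta-\theta^*=o_P(n^{-1/4})$. Run (11) on the remaining samples with $\eta=n^{-1/2}$. Let $\hat\theta$ average the primal iterates after the first $\lceil n^{3/4}\rceil$. Then $\sqrt n(\hat\theta-\theta^*)$ converges in distribution to $\mathcal N(0,V)$.*

*Proof.* Here constants may depend on the model. Condition on $\delta=\tilde\theta-\theta^*$, which lies in any fixed ball around zero with probability tending to one. The recursion has the form (4), with $z_tx_t^\top$ replaced by $A_t$, $M_t=g_tg_t^\top$ and $\xi_t=(0,g_t+A_t\delta)$.

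By Taylor's theorem, $\xi_t=(0,g(w_t,\theta^*))+O(\|\delta\|^2)$ in $L^2$. As $\delta\to0$, the blocks $\mathbb E[A_t]$ and $\mathbb E[M_t]$ of $H$ tend to $G$ and $\Omega$. Hence

$$
\omega^\circ:=H^{-1}\mathbb E[\xi_t]=O(\|\delta\|^2)=o_P(n^{-1/2}).
$$

The shifted iterate $\omega_t-\omega^\circ$ obeys (4) with the centered noise $\xi_t-H_t\omega^\circ$. This recursion is $r$-regular for a fixed $r$. Propositions 1 and 2 show that, with $N=n-o(n)$ averaged iterates,

$$
u^\top(\hat\theta-\theta^*)=\frac1N\sum_t\ell^\top(\xi_t-H_t\omega^\circ)+o_P(n^{-1/2}).
$$

Each summand differs from $h_\Omega^\top g(w_t,\theta^*)$ by a term that is conditionally i.i.d. and centered, with variance tending to zero as $\delta\to0$. The central limit theorem and the Cramér–Wold device finish the proof. ∎

### 6.2 SCOPE OF THE RESULTS

The threshold is sharp for the class $\mathcal P_q(K)$. The hard instances have $p=q$ and dummy regressors, so they do not rule out removing the logarithm for smaller $p$ or for sub-Gaussian designs. We have not optimized the exponent $1/7$ in (7), and the tuning (5) is chosen for the proof rather than for practice. It assumes that $n$ is known.

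## 7 SUMMARY

For well-conditioned linear moment models, the limiting dimension for efficient estimation is of order $n/\log n$. When $q=o(n/\log n)$, one pass with linear memory attains the efficiency bound for every linear functional and yields valid confidence intervals. Beyond a constant multiple of $n/\log n$, no estimator attains even the parametric rate uniformly. Two remaining questions are the optimal second-order term and the exact threshold as a function of both $p$ and $q$.

## A PROOF OF PROPOSITION 1

**A Lyapunov matrix.** Let $\alpha$ be a sufficiently small constant multiple of $r$, so that $\alpha\|G\|\le1/2$, $\alpha\|M\|\le1$ and $4\alpha\|G\|^2\le r$. Set

$$
P:=\begin{pmatrix}I&-\alpha G^\top\\-\alpha G&I\end{pmatrix}.
$$

Then $\frac12I\preceq P\preceq2I$, and

$$
HP+PH^\top=\begin{pmatrix}2\alpha G^\top G&-\alpha G^\top M\\-\alpha MG&2M-2\alpha GG^\top\end{pmatrix}.
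$$

Since $2v^\top MGa\le\|Ga\|^2+\|Mv\|^2$, the quadratic form of this matrix at $(a,v)$ is at least

$$
\alpha\|Ga\|^2+v^\top(2M-\alpha M^2)v-2\alpha\|G\|^2\|v\|^2\ge\alpha\|Ga\|^2+\tfrac r2\|v\|^2.
$$

Thus, for a constant $c_1>0$,

$$
HP+PH^\top\succeq c_1rI. \tag{12}
$$

For every vector $w$, (12) gives $c_1r\|w\|^2\le2\langle H^\top w,Pw\rangle\le4\|H^\top w\|\|w\|$. So $H$ is invertible and

$$
\|H^{-1}\|\lesssim1/r. \tag{13}
$$

**The second-moment recursion.** Let $\Sigma_t=\mathbb E[\omega_t\omega_t^\top]$ and $D_t=H_t-H$. Then

$$
\omega_{t+1}=(I-\eta H)\omega_t+\eta(\xi_t-D_t\omega_t).
$$

The pair $(D_t,\xi_t)$ is centered and independent of $\omega_t$. Using $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$, we get

$$
\Sigma_{t+1}\preceq(I-\eta H)\Sigma_t(I-\eta H)^\top+2\eta^2\mathbb E[D_t\Sigma_tD_t^\top]+2\eta^2\mathbb E[\xi_t\xi_t^\top].
$$

The right side is monotone in $\Sigma_t$. Moreover,

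$$
HPH^\top+2\mathbb E[D_tPD_t^\top]\preceq2\mathbb E[H_tPH_t^\top]\lesssim(q/r^2)I.
$$

If $\Sigma_t\preceq s_tP$ and $\eta q/r^3$ is sufficiently small, then (12) yields

$$
\Sigma_{t+1}\preceq s_t\Big(P-c_1r\eta I+C\frac{\eta^2q}{r^2}I\Big)+C\eta^2I
\preceq\Big[\Big(1-\frac{c_1r\eta}4\Big)s_t+2C\eta^2\Big]P.
$$

Start from $s_0=2\|\omega_0\|^2$. Induction gives

$$
\Sigma_t\preceq\Big(2e^{-c_1r\eta t/4}\|\omega_0\|^2+\frac{8C\eta}{c_1r}\Big)P,
$$

and $P\preceq2I$ completes the proof. ∎

## B PROOF OF PROPOSITION 2

Write $\ell=(\ell_1,\ell_2)$. The equation $H^\top\ell=(u,0)$ says that $G^\top\ell_2=u$ and $M\ell_2=G\ell_1$. Its solution has $\ell_2=h_M$. By (13), $\|\ell\|\lesssim1/r$.

Rearranging (4) gives $H\omega_t=\xi_t-D_t\omega_t+(\omega_t-\omega_{t+1})/\eta$. Multiply by $\ell^\top$ and average over $J=\{t_1,\dots,t_1+N-1\}$. The difference to be bounded equals

$$
-\frac1N\sum_{t\in J}\ell^\top D_t\omega_t+\frac{\ell^\top(\omega_{t_1}-\omega_{t_1+N})}{\eta N}.
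$$

The terms of the sum are martingale differences. By independence,

$$
\mathbb E[(\ell^\top D_t\omega_t)^2]=\ell^\top\mathbb E[D_t\Sigma_tD_t^\top]\ell\lesssim\frac\eta r\cdot\frac q{r^2}\|\ell\|^2\lesssim\frac{\eta q}{r^5}.
$$

Their average therefore has second moment $O(\eta q/(r^5N))$. The boundary term has second moment at most a constant times

$$
\frac{\|\ell\|^2\,\eta/r}{\eta^2N^2}\lesssim\frac1{r^3\eta N^2}.
$$

Adding the two bounds proves the claim. ∎

## C PROOF OF LEMMA 1

Let $M$ and $M'$ be positive definite, and put $d=h_{M'}-h_M$. By (2), $G^\top d=0$, while $Mh_M$ and $M'h_{M'}$ lie in the range of $G$. Hence $d^\top M'd=-d^\top(M'-M)h_M$, and

$$
\|h_{M'}-h_M\|\le\frac{\|(M'-M)h_M\|}{\lambda_{\min}(M')}. \tag{14}
$$

Let $f(s)=\min\{s^2,1/\rho\}$, and define the deterministic matrix $M^\circ=\rho I+\mathbb E[f(\varepsilon)zz^\top]$. Since $0\le s^2-f(s)\le\rho s^4$, Assumption 2 gives $\|M^\circ-\Omega\|\le K\rho$. In particular, $M^\circ\succeq I/(2K)$. With $h^\circ=h_{M^\circ}$, inequality (14) yields

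$$
\|h^\circ-h_\Omega\|\lesssim\rho,\qquad\|h^\circ\|\lesssim1.
$$

Next let $\delta=\tilde\theta-\theta^*$, and let $(x,z,\varepsilon)$ be independent of $\delta$. Then

$$
\tilde M-M^\circ=\mathbb E\big[(f(\varepsilon-x^\top\delta)-f(\varepsilon))zz^\top\mid\delta\big].
$$

The function $f$ is $2\rho^{-1/2}$-Lipschitz, and $\mathbb E[(v^\top z)^2]\le K$ for every unit $v$. Applying Cauchy–Schwarz to $v^\top(\tilde M-M^\circ)h^\circ$ and maximizing over $v$ gives

$$
\|(\tilde M-M^\circ)h^\circ\|^2\le\frac{4K}\rho\,\mathbb E\big[(x^\top\delta)^2(z^\top h^\circ)^2\mid\delta\big].
$$

Now average over $\delta$. Because $h^\circ$ is deterministic and $\mathbb E[\delta\delta^\top]\lesssim\eta I$, (6) gives

$$
\mathbb E[(x^\top\delta)^2(z^\top h^\circ)^2]\lesssim\eta\,\mathbb E[\|x\|^2(z^\top h^\circ)^2]\lesssim\eta q.
$$

Finally, $\tilde M\succeq\rho I$, so (14) implies $\mathbb E\|h_{\tilde M}-h^\circ\|^2\lesssim\eta q/\rho^3$. The triangle inequality finishes the proof. ∎

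## D PROOF OF PROPOSITION 3

By Assumption 2,

$$
\mathbb E[\psi^4]\le\|h_\Omega\|^2\,\mathbb E[\|z\|^2\varepsilon^4(h_\Omega^\top z)^2]\lesssim q.
$$

By Cauchy–Schwarz, it follows that $\mathbb E|\psi|^3\lesssim\sqrt q$.

The variables $Z_b=\sqrt m\,\bar\psi_{J_b}$ are i.i.d. and centered, with variance $\sigma_u^2$. They satisfy $\mathbb E[Z_b^4]\le3\sigma_u^4+\mathbb E[\psi^4]/m\lesssim1$. Let $\sigma_0$ be their empirical standard deviation. Then

$$
\mathbb E[(\sigma_0-\sigma_u)^2]\le\sigma_u^{-2}\,\mathbb E[(\sigma_0^2-\sigma_u^2)^2]\lesssim1/B\lesssim\rho^2.
$$

By (10), $\sqrt m\,u^\top(\bar\theta_b-\theta^*)=Z_b+R_b$ with $\mathbb E[R_b^2]\lesssim\rho^2$. The empirical standard deviation is a seminorm bounded by the root mean square, so $(\hat\sigma_u-\sigma_0)^2\le B^{-1}\sum_bR_b^2$. This proves the first claim.

By the Berry–Esseen theorem, the distribution function of $\sqrt n\,\bar\psi_n/\sigma_u$ is within $O(\sqrt{q/n})=O(\rho)$ of $\Phi$. Put $\kappa=\rho^{2/3}$. By (7), the first claim and Markov's inequality, outside an event of probability $O(\rho^2/\kappa^2)=O(\kappa)$ we have

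$$
\sqrt n\,|u^\top(\hat\theta-\theta^*)-\bar\psi_n|\le\kappa\sigma_u,\qquad|\hat\sigma_u/\sigma_u-1|\le\kappa.
$$

For $\kappa\le1/2$, we have $\sup_s|\Phi(s\pm\kappa(1+|s|))-\Phi(s)|=O(\kappa)$. The second claim follows. ∎

## E PROOF OF THEOREM 2

All limits are as $q\to\infty$ with $\gamma$ fixed.

**The family.** For $a\in[1,3]^q$, let $W=\sum_i(1+a_i)$. Draw a cell $j\in\{1,\dots,q\}$ and a response $y$ with

$$
\mathbb P(j,\,y=1)=a_j/W,\qquad\mathbb P(j,\,y=0)=1/W.
$$

Let $x=z$ be $\sqrt q$ times the $j$-th standard basis vector. The cell means $\mu_j=a_j/(1+a_j)$ lie in $[1/2,3/4]$. With $\theta_j^*=\mu_j/\sqrt q$, we have $\mathbb E[\varepsilon\mid x]=0$ and

$$
u^\top\theta^*=F(a):=\frac1q\sum_{j=1}^q\frac{a_j}{1+a_j}.
$$

Every cell has probability in $[1/(2q),2/q]$. Thus $\frac12I\preceq G\preceq2I$ and $\Omega\succeq\frac3{32}I$. Also $S=3$, $|\varepsilon|\le1$ and $\|\theta^*\|\le1$. So each of these laws belongs to $\mathcal P_q(12)$.

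**Two priors.** Let $L=\lfloor\gamma\log q/\log6\rfloor$, so that $L\ge\frac\gamma2\log q$ for large $q$. Under the prior $\pi_\pm$, the $a_j$ are independent copies of $2+\cos\varphi$, where $\varphi$ has density $(1\pm\cos L\varphi)/\pi$ on $[0,\pi]$. The moments of $\cos\varphi$ of order less than $L$ agree under the two priors, because $\cos L\varphi$ is orthogonal to those powers.

With $\beta=3-\sqrt8>1/6$, the Poisson kernel expansion gives

$$
\frac1{3+\cos\varphi}=\frac1{\sqrt8}\Big(1+2\sum_{k\ge1}(-\beta)^k\cos k\varphi\Big).
$$

The two prior means of $F$ therefore differ by

$$
\Delta=\beta^L/\sqrt2\ge q^{-\gamma}/\sqrt2.
$$

Under either prior, $\operatorname{Var}(F)\le1/(64q)$. By Chebyshev's inequality, $F$ is within $\Delta/4$ of its prior mean except with probability at most $q^{2\gamma-1}/2=o(1)$.

**Poisson sampling.** Put $\nu=c_\gamma\log q$. Given $a$, observe independent counts $N_{j1}\sim\mathrm{Poi}(\nu a_j)$ and $N_{j0}\sim\mathrm{Poi}(\nu)$. Their total is Poisson with mean at least $2\nu q\ge2n$. It is therefore at least $n$, except with probability at most $2/(\nu q)=o(1)$.

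List $N_{jy}$ copies of each pair $(j,y)$ in uniformly random order. Conditionally on $a$ and the total, this list is an i.i.d. sample from the law above. We can thus evaluate $T$ on its first $n$ entries.

**The counts do not separate the priors.** Let $Q_\pm$ be the marginal law of $N_{j1}$ under $\pi_\pm$. Let $P_s=\mathrm{Poi}(\nu(2+s))$ for $|s|\le1$. Direct summation gives

$$
\sum_{k\ge0}\frac{P_s(k)P_{s'}(k)}{P_0(k)}=e^{\nu ss'/2}.
$$

Expanding the exponential and using the matching moments,

$$
\sum_{k\ge0}\frac{(Q_+(k)-Q_-(k))^2}{P_0(k)}
=\sum_{i\ge L}\frac{(\nu/2)^i}{i!}\big(\mathbb E_+\cos^i\varphi-\mathbb E_-\cos^i\varphi\big)^2
\le4\Big(\frac{e\nu}{2L}\Big)^L.
$$

The last step uses $\sum_{i\ge L}b^i/i!\le(eb/L)^L$ for $0\le b\le L$. It applies because $e\nu/(2L)\le ec_\gamma/\gamma=e^{-8/\gamma}$. By Cauchy–Schwarz,

$$
\mathrm{TV}(Q_+,Q_-)\le e^{-4L/\gamma}\le q^{-2}.
$$

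The cells are independent under each prior, and the counts $N_{j0}$ do not depend on $a$. So the two laws of all the counts are within total variation distance $1/q$. The two error probabilities of any test between the priors must then sum to at least $1-1/q$.

**Conclusion.** Suppose that $\mathbb P(|T-F(a)|\ge\Delta/4)<1/3$ for every $a$. Consider the test that selects the prior whose mean of $F$ is nearer to $T$. It errs with probability at most $1/3+o(1)$ under each prior, which is impossible for large $q$. Since $\Delta/4\ge q^{-\gamma}/6$, the theorem follows. ∎
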